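# The Exact Exponent of Project-and-Round Hashing for Approximation Factors at Least Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dasgupta, Kumar, and Sarlós sped up Euclidean locality-sensitive hashing (LSH) by replacing its Gaussian matrix with structured matrices whose rows are dependent. They showed that this dependence does little harm. We determine how much it can help. Consider keys $\lfloor Ax+b\rfloor$, where $A$ is any data-independent random matrix and the offsets $b_i$ are uniform and independent of each other and of $A$. For every approximation factor $c\ge2$, the best exponent in high dimension is exactly that of independent Gaussian rows with the best bucket width. For $c=2$ it is $0.449\ldots$, whereas general LSH achieves $0.25$. For $c\ge 2$ we also find the optimal exponent when far points collide with probability $e^{-rd}$, where $0<r\le1/15$ is fixed and the dimension $d$ grows. It is strictly smaller, and orthogonal rows attain it. For $1<c<2$ we prove a slightly weaker lower bound.

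**Keywords.** Nearest neighbor search, Locality-sensitive hashing, Lower bounds, Gaussian inequalities

## 1. INTRODUCTION

The standard Euclidean LSH of Datar et al. [9] multiplies a point by a $k\times d$ Gaussian matrix, adds random offsets, and rounds each coordinate. Following Dasgupta, Kumar, and Sarlós [8], we call it the *naive LSH*. Their algorithms ACHash and DHHash keep the offsets and the rounding but change the matrix. DHHash thereby computes $L$ keys in time $O(d\log d+kL)$, with collision probabilities close to the naive ones when $k$ is small compared with $d$.

After this speedup, the cost that remains is the number of tables and the number of false candidates. Both are controlled by the *exponent* $\ln p_1/\ln p_2$, where points within distance $1$ collide with probability at least $p_1$, and points at distance $c$ or more collide with probability at most $p_2$. The analysis in [8] treats dependence among the rows as an error to be bounded. Dependence might also be useful: it reduces the variance of several related estimators [7, 12], and general LSH families have much smaller exponents than the naive one [2]. Could a better matrix reduce the exponent as well as the hashing time?

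**Main results.** We allow any distribution on matrices, with any number of rows, and keep the independent uniform offsets. Let $\rho(c)$ be the exponent of the naive LSH with the best bucket width.

- For $c\ge2$, every such scheme has exponent at least $\rho(c)-o(1)$ when $p_2\le1/2$ and $d/\ln(1/p_2)\to\infty$ (Corollary 5). Thus the exponent that DHHash approaches cannot be improved by changing its linear stage.
- For $c\ge2$ and $d/\ln n\to\infty$, an index that looks up one such key per table needs $n^{\rho(c)-o(1)}$ expected work on $n$ points to reach recall $1/2$. The tables may depend on each other in any way (Corollary 6).
- For $c\ge2$ and $p_2=e^{-rd}$ with fixed $0<r\le1/15$, dependence does help. We give a formula for the optimal exponent as $d\to\infty$. It lies in $[(1-4r)\rho(c),\rho(c))$ and is attained by orthogonal rows (Theorem 9).
- For $1<c<2$, the first two bounds hold with an explicit $\tilde\rho(c)\le\rho(c)$ in place of $\rho(c)$ (Theorem 11). We do not determine the exact optimum in this range.

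The main step is a sharp inequality for Gaussian vectors with arbitrary covariance (Theorem 4). We take a worst counterexample and remove one of its rows. The other rows act on that row through two functions of one variable, one for near pairs and one for far pairs. Extremality ties these functions together, and we deduce that dependence raises the far collision probability by enough to cancel its benefit to near pairs.

## 2. RELATED WORK

Datar et al. [9] introduced the naive LSH and evaluated $\rho(c)$. Andoni and Indyk [2] reached $1/c^2+o(1)$ by rounding with balls, and Chandrasekaran et al. [6] did so with lattices. O'Donnell, Wu, and Zhou [16], improving on Motwani, Naor, and Panigrahy [15], proved the lower bound $1/c^2-o(1)$ for all LSH families with $p_2\ge2^{-o(d)}$. This is the best published lower bound that we know for our class. It cannot distinguish coordinate-wise rounding from other rounding rules.

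Recent work on Hadamard-based maps compares them with dense Gaussian matrices or uniform rotations; see Ben-Basat et al. [3], and Korakitis and Nakos [13], who analyze the DHHash matrix itself. For angular hashing, Ji et al. [12] showed that orthogonal rows reduce variance, and Laarhoven [14] showed that they improve the exponent in logarithmic dimension. The construction in Section 5 uses the same idea for Euclidean rounding. Our contribution there is to compute its exponent and prove that no matrix does better.

Šidák's inequality [19] implies that correlation raises both collision probabilities, but it does not compare the two increases. Proving a Gaussian inequality by examining an extremal configuration is a known method, used for example by Schechtman, Schlumprecht, and Zinn [18]. Section 6 adapts the argument of Eskenazis, Nayar, and Tkocz [10] for Gaussian mixtures. The FKG property of the determinantal weights used there also appears in work on gradient fields [5].

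## 3. BACKGROUND

Throughout, $g$ is a standard Gaussian vector, $A_i$ is the $i$th row of $A$, and

$$\phi(t)=(1-|t|)_+,\qquad \Theta_A(z)=\prod_i\phi(A_iz).$$

**Project-and-round schemes.** A *scheme* is a random map $h(x)=\lfloor Ax+b\rfloor$ on $\mathbb R^d$. Here $A$ is an arbitrary random $k\times d$ matrix, and $b$ is uniform in $[0,1)^k$ and independent of $A$. Bucket widths are absorbed into $A$. Each key of the naive LSH, ACHash, and DHHash has this form.

Given $A$, the points $x,y$ collide with probability $\Theta_A(x-y)$. For a uniformly random unit vector $\theta$, put

$$S_A(u)=E_\theta\,\Theta_A(u\theta),\qquad P_A(u)=E_g\,\Theta_A(ug/\sqrt d)=E_g\,S_A(u\|g\|/\sqrt d).$$

The function $S_A$ is convex and non-increasing on $[0,\infty)$, because products of non-negative functions preserve these two properties together. From now on we write

$$p_1=E_AS_A(1),\qquad p_2=E_AS_A(c).$$

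Averaging over directions can only improve on the worst-case collision probabilities, so our lower bounds apply to those as well. For rotation-invariant schemes the two notions agree.

**The half-normal distribution.** Let $T=|Z|$ with $Z\sim N(0,1)$, and let $\alpha=ET=\sqrt{2/\pi}$. Write

$$\omega(t)=\alpha e^{-t^2/2},\qquad \Psi(t)=\Pr[T>t],\qquad G(t)=E(T-t)_+=\omega(t)-t\Psi(t).$$

All decimal estimates in our proofs follow from elementary functions and this table.

| $t$ | 1 | 1.2 | 1.5 | 2 | 2.4 | 3 | 4 |
|---|---|---|---|---|---|---|---|
| $\Psi(t)$ | .317311 | .230139 | .133614 | .045500 | .016395 | .002700 | .000063 |

Since $\Psi/\omega$ is decreasing, the value at $1.2$ gives

$$x\,\omega(x)\ge2\Psi(x)\qquad(x\ge1.2).\tag{1}$$

We often use Chebyshev's association inequality: reweighting a distribution on the line by a non-increasing function cannot raise the mean of a non-decreasing function.

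**The naive LSH.** Define

$$p(s)=E\phi(sT)=1-\alpha s+sG(1/s),\qquad \ell(s)=-\ln p(s),\qquad \eta(s)=s\ell'(s).$$

Independent Gaussian entries of variance $s^2$ give $p_1=p(s)^k$ and $p_2=p(cs)^k$. Thus

$$\rho(c)=\inf_{s>0}\frac{\ell(s)}{\ell(cs)}.$$

For $c>1$, the ratio tends to $1/c$ from below as $s\to0$, and to $1$ as $s\to\infty$. Hence the infimum is attained and $\rho(c)<1/c$. For $c\ge2$ we also have

$$\rho(c)\le\ell(1/4)/\ell(1/2)<0.45.\tag{2}$$

The function $\phi$ is the characteristic function of a symmetric random variable $\xi$ (the Fejér distribution). So $p(s)=Ee^{-s^2\xi^2/2}$, and Jensen's inequality gives, for $\lambda\ge1$,

$$\ell(\lambda s)\le\lambda^2\ell(s),\qquad \eta(s)\le2\ell(s),\qquad \rho(\lambda c)\ge\rho(c)/\lambda^2.\tag{3}$$

## 4. A LOWER BOUND FOR ALL MATRICES

We first study one row in the presence of a weight $f$ that represents all the other rows. We then apply the result to an extremal matrix.

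Call $f:[0,\infty)\to[0,\infty)$ *admissible* if it is Lipschitz and non-increasing, $f(0)>0$, and

$$\int_0^\infty(3t-t^3)\,\omega(t)\,(-f'(t))\,dt\ge0.\tag{4}$$

For $s>0$, define

$$Q(s,f)=\frac{E[\phi(sT)f(T)]}{Ef(T)},$$

$$U(s,f)=\frac{E[sT\,1_{sT<1}f(T)]}{E[\phi(sT)f(T)]},\qquad V(s,f)=\frac{E[\phi(sT)\,T\,(-f'(T))]}{E[\phi(sT)f(T)]}.$$

By dominated convergence, $U$ and $V$ are the partial derivatives of $-\ln E[\phi(\sigma sT)f(\lambda T)]$ in $\sigma$ and $\lambda$ at $\sigma=\lambda=1$. Let $\mu$ have density proportional to $\phi(st)f(t)\omega(t)$. Integration by parts gives

$$U(s,f)+V(s,f)=1-E_\mu T^2.\tag{5}$$

Note that $Q(s,1)=p(s)$, $U(s,1)=\eta(s)$, and $V(s,1)=0$.

The next two lemmas compare the gain $1-p(s)/Q(s,f)$ with $V(s,f)$. Put

$$N_s(t)=\operatorname{Cov}(\phi(sT),1_{T<t}),\qquad D_s(t)=t\,\omega(t)\phi(st).$$

Writing $f(T)=f(\infty)+\int_0^\infty1_{T<t}(-f'(t))\,dt$, we get

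$$1-\frac{p(s)}{Q(s,f)}=\frac{\int_0^\infty N_s\cdot(-f')}{E[\phi(sT)f(T)]},\qquad V(s,f)=\frac{\int_0^\infty D_s\cdot(-f')}{E[\phi(sT)f(T)]}.\tag{6}$$

We need two auxiliary functions,

$$j(t)=\frac{1-e^{t^2/2}\Psi(t)}{t}=\int_0^\infty e^{-tv}\Psi(v)\,dv,\qquad m(t)=\frac{1-\Psi(t)}{t\,\omega(t)}=\int_0^1e^{(1-v^2)t^2/2}\,dv.$$

Both are convex, and $j$ is decreasing. Also $j(0)=\alpha$, $j'(0)=-1/2$, and $j'(1)=\alpha-1$.

We have $\operatorname{Cov}(T,1_{T>t})=t\omega(t)j(t)$ and $\phi(sT)=1-sT+s(T-1/s)_+$. The covariance of $(T-1/s)_+$ with $1_{T>t}$ is non-negative, and equals $G(1/s)(1-\Psi(t))$ for $t\le1/s$. Therefore

$$0\le N_s(t)\le st\,\omega(t)j(t)\qquad(t\ge0),\tag{7}$$

$$N_s(t)=st\,\omega(t)\big(j(t)-G(1/s)m(t)\big)\qquad(t\le1/s).\tag{8}$$

**LEMMA 1.** *If $f$ is admissible and $s\le5/12$, then $1-p(s)/Q(s,f)\le\frac43s\,V(s,f)$.*

**PROOF.** Let $\beta(t)=\frac43(1-\frac5{12}t)+\frac18(t^2-3)$. We claim that $j\le\beta$ on $[0,\infty)$. To four places we have the following values.

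| $t$ | 0 | 1 | 1.5 | 2 |
|---|---|---|---|---|
| $j(t)$ | .7979 | .4768 | .3923 | .3319 |
| $\beta(t)$ | .9583 | .5278 | .4063 | .3472 |

On an interval of length $h$, the function $j$ lies below its chord, and $\beta$ lies at most $h^2/32$ below its chord. The gaps at the ends of $[0,1]$ exceed $1/32$. Those at the ends of $[1,1.5]$ and $[1.5,2]$ exceed $1/128$. For $t\ge2$ we have $j(t)\le j(2)<0.34<\min\beta$. This proves the claim.

Since $1-5t/12\le\phi(st)$, inequality (7) now gives

$$N_s(t)\le\tfrac43s\,D_s(t)-\tfrac s8(3t-t^3)\,\omega(t).$$

Integrate against $-f'\ge0$, and use (4) and (6). □

**LEMMA 2.** *If $f$ is admissible and $u\ge1/3$, then $1-p(u)/Q(u,f)\ge\min(\frac23u,\frac59)\,V(u,f)$.*

**PROOF.** By (6), it suffices to show $N_u(t)\ge\min(\frac23u,\frac59)D_u(t)$ for all $t$. This is immediate when $ut\ge1$.

Suppose first that $u\le5/6$. By (8), we must show that

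$$H(u,t)=j(t)-G(1/u)m(t)-\tfrac23(1-ut)\ge0\qquad\text{for }\ \tfrac13\le u\le\min(\tfrac56,\tfrac1t).$$

With $x=1/u$, the second derivative of $u\mapsto G(1/u)$ is $x^3(x\omega(x)-2\Psi(x))$, which is non-negative by (1). So $H$ is concave in $u$, and it is enough to check the endpoints.

- At $u=1/t$, we have $H\ge0$ because $N_u\ge0$.
- At $u=1/3$, replace $j$ by its tangent at $1$. This gives a lower bound on $H$ that is concave in $t$. It exceeds $0.011$ at $t=0$ and $0.043$ at $t=3$.
- At $u=5/6$, replace $j$ by its tangent $\alpha-t/2$ at $0$. The resulting concave lower bound exceeds $0.018$ at $t=0$ and $0.012$ at $t=1.2$.

Now let $u>5/6$ and $ut<1$. We have

$$\frac{N_u(t)}{\phi(ut)}=\Psi(t)\,E\Big[\frac{\phi(uT)}{\phi(ut)}1_{T<t}\Big]-(1-\Psi(t))\,E\Big[\frac{\phi(uT)}{\phi(ut)}1_{T>t}\Big].$$

The ratio $\phi(uT)/\phi(ut)$ is non-decreasing in $u$ when $T<t$ and non-increasing when $T>t$. Hence $N_u(t)/D_u(t)$ is non-decreasing in $u$, and the case $u=5/6$ gives the bound $5/9$. □

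The hypotheses of the next lemma will be the first-order conditions at an extremal matrix.

**LEMMA 3.** *Let $c\ge2$, $\kappa=1/\rho(c)$, and $s>0$. Let $f,\tilde f$ be admissible, with*

$$U(cs,\tilde f)=\kappa\,U(s,f),\qquad V(cs,\tilde f)=\kappa\,V(s,f).$$

*Then $s\le5/12$ and $Q(cs,\tilde f)\ge Q(s,f)^\kappa$. The last inequality is strict if $cs\le1/3$.*

**PROOF.** Write $u=cs$ and $\tilde Q=Q(u,\tilde f)$, and let $Q,U,V,\mu$ refer to $(s,f)$. Applying (5) to $(u,\tilde f)$ gives $\kappa(U+V)\le1$. By (5) and (2),

$$E_\mu T^2\ge1-\rho(c)>0.55.\tag{9}$$

If $s>5/12$, then $\mu$ is a non-increasing reweighting of the density proportional to $\phi(5t/12)\omega(t)$. In that case

$$E_\mu T^2\le1-\eta(5/12)=2-\frac{1-\Psi(2.4)}{p(5/12)}<0.54,$$

which contradicts (9). So $s\le5/12$.

*Case $u>1/3$.* Put $R=4s/3$. Since $c\ge2$, we have $R\le\min(\frac23u,\frac59)$. Lemma 2 gives $0<p(u)/\tilde Q\le1-\kappa RV$. Bernoulli's inequality and Lemma 1 then give

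$$\frac{p(u)}{\tilde Q}\le(1-RV)^\kappa\le\Big(\frac{p(s)}{Q}\Big)^\kappa.$$

By the definition of $\kappa$ we have $p(u)\ge p(s)^\kappa$, so $\tilde Q\ge Q^\kappa$.

*Case $u\le1/3$.* The identity $\phi(st)+st\,1_{st<1}=1_{st<1}$ and the association inequality give

$$Q\,(1+U)\le1,\qquad \tilde Q\,(1+\kappa U)\ge1-\Psi(1/u).$$

Association under the density proportional to $t\omega(t)$ gives $E_\mu T^2/E_\mu T\le1/\alpha$. Thus $E_\mu T>0.4$ by (9), and $U\ge sE_\mu T>0.4s$. Since $\kappa\ge c$, the number $z=\kappa U/2$ is at least $u/5$.

By (1), the function $x^2\Psi(x)$ is non-increasing for $x\ge3$. Hence

$$\Psi(1/u)\le9\Psi(3)u^2<\Big(\frac{3u}{16}\Big)^2\le\Big(\frac z{1+z}\Big)^2.$$

Using Bernoulli's inequality and $\kappa\ge2$, we conclude that

$$\tilde Q>\frac{1-z^2/(1+z)^2}{1+2z}=(1+z)^{-2}\ge(1+U)^{-\kappa}\ge Q^\kappa.\qquad\square$$

We can now prove the Gaussian inequality. Its exponent is the best possible, already for one row.

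**THEOREM 4.** *For every $c\ge2$ and every real matrix $A$,*

$$E\,\Theta_A(g)\le\big(E\,\Theta_A(cg)\big)^{\rho(c)}.$$

**PROOF.** Put $\kappa=1/\rho(c)$, $F(A)=-\ln E\,\Theta_A(g)$, and $\Delta(A)=\kappa F(A)-F(cA)$. We show $\Delta\ge0$ by induction on the number $k$ of rows. For $k=1$ this is the definition of $\rho(c)$. The law of $Ag$ depends only on $AA^{\mathsf T}$, so we may restrict to $k\times k$ matrices.

A change of variables gives $E\,\Theta_A(cg)\ge c^{-k}E\,\Theta_A(g)$. Therefore

$$\Delta(A)\ge(\kappa-1)F(A)-k\ln c\ge(\kappa-1)\,\ell\big(\max_i\|A_i\|\big)-k\ln c.$$

The continuous function $\Delta$ thus tends to infinity with $A$ and attains its minimum. Let $A$ be a minimizer, and let $B$ consist of its first $k-1$ rows. If $A_k=0$, then $\Delta(A)=\Delta(B)\ge0$. Otherwise, rotate so that $A_k=(s,0,\dots,0)$ with $s>0$, and define

$$f(t)=E\,\Theta_B(t,g_2,\dots,g_k),\qquad \tilde f(t)=E\,\Theta_{cB}(t,g_2,\dots,g_k).$$

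We check that $f$ is admissible; the same argument applies to $\tilde f$. It is even, Lipschitz, and positive at zero. Marginals of log-concave functions are log-concave [17], so $f$ is log-concave and hence non-increasing on $[0,\infty)$.

For (4), let $\zeta=\sum_i\xi_iB_i$ with independent Fejér variables $\xi_i$. Then $\Theta_B(z)=E\cos(\zeta z)$, so

$$f(t)=E\big[e^{-(\zeta_2^2+\dots+\zeta_k^2)/2}\cos(\zeta_1t)\big].$$

For every real $v$ we have $E[(Z^4-6Z^2+3)\cos(vZ)]=v^4e^{-v^2/2}\ge0$. Consequently

$$E[(Z^3-3Z)f'(Z)]=E[(Z^4-6Z^2+3)f(Z)]\ge0,$$

which is (4).

Now multiply $A_k$ by $\sigma$ and the first column of $B$ by $\lambda$. The value of $\Delta$ becomes

$$-\kappa\ln E[\phi(\sigma sT)f(\lambda T)]+\ln E[\phi(\sigma csT)\tilde f(\lambda T)].$$

Both partial derivatives vanish at $\sigma=\lambda=1$. These two equations are the hypotheses of Lemma 3. Hence

$$\Delta(A)=\Delta(B)+\ln\frac{Q(cs,\tilde f)}{Q(s,f)^\kappa}\ge\Delta(B)\ge0.\qquad\square$$

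**COROLLARY 5.** *For $c\ge2$ and $0<\epsilon<1$, every scheme on $\mathbb R^d$ satisfies*

$$p_1\le\big(p_2+e^{-\epsilon^2d}\big)^{(1-\epsilon)^2\rho(c)}.$$

*In particular, its exponent is at least $(1-o(1))\rho(c)$ when $p_2\le1/2$ and $d/\ln(1/p_2)\to\infty$.*

**PROOF.** We may assume that the base on the right is less than $1$. Let $c'=c/(1-\epsilon)$. Since $S_A$ is convex and non-increasing and $E\|g\|\le\sqrt d$, we have $S_A(1)\le P_A(1)$. The Chernoff bound $\Pr[\|g\|\le(1-\epsilon)\sqrt d]\le e^{-\epsilon^2d}$ gives $P_A(c')\le S_A(c)+e^{-\epsilon^2d}$. By Theorem 4,

$$S_A(1)\le\big(S_A(c)+e^{-\epsilon^2d}\big)^{\rho(c')}.$$

Average over $A$ using concavity, and apply (3). For the last claim take $\epsilon^4=\ln(1/p_2)/d$, so that $e^{-\epsilon^2d}=o(p_2)$. □

The next statement allows tables that share hash values, as in DHHash and in the pairing trick described in [8].

**COROLLARY 6.** *Let $c\ge2$, $n\ge2$, and $d>\ln n$. Consider $L$ tables, each keyed by a scheme, with any joint distribution. Suppose that every pair within distance $1$ collides in some table with probability at least $1/2$. Place $n$ uniformly random points at distance $c$ from the query, and let $K$ be the expected total size of the query's $L$ buckets. Then*

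$$L+K\ge\tfrac12\,n^{\gamma},\qquad\text{where }\gamma=\big(1-\sqrt{(\ln n)/d}\,\big)^2\rho(c).$$

**PROOF.** A uniformly random one of the $L$ keys is a scheme with $p_1\ge1/(2L)$ and $p_2=K/(nL)$. Corollary 5 with $\epsilon^2=(\ln n)/d$ gives $1/(2L)\le((K+L)/(nL))^\gamma$. Hence $n^\gamma/2\le L^{1-\gamma}(K+L)^\gamma\le K+L$. □

## 5. THE GAIN FROM ORTHOGONAL ROWS

Corollary 5 leaves some room when $\ln(1/p_2)$ is proportional to $d$. We now determine how much of it can be used. Fix $c\ge2$ and $0<r\le1/15$; implied constants may depend on both. Let $I(x)=x-(1-e^{-2x})/2$. The standard estimate for the lower tail of $\|g\|$ is

$$\Pr\big[\|g\|\le e^{-x}\sqrt d+O(1)\big]=e^{-dI(x)+O(\sqrt d)},\tag{10}$$

uniformly for $0\le x\le1/2$. Define

$$\Gamma(x,y)=\rho(ce^{x-y})\big(r+I(x)\big)-I(y),\qquad J=\min_{0\le x\le1/2}\ \max_{0\le y\le x}\Gamma(x,y).$$

The extrema exist because $\rho$ is continuous, by its monotonicity and (3). We will show that the optimal exponent is $J/r$.

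The first lemma passes between spherical and Gaussian averages. Let $\nu_v$ be the law of $g$ reweighted by $\Theta_A(vg/\sqrt d)$, and let $M(v)=E_{\nu_v}\|g\|$. The function $M$ is continuous, and $M\le\sqrt d$ by association.

**LEMMA 7.** *For all $A$ and $u,v>0$, the variance of $\|g\|$ under $\nu_v$ is at most $1$, and*

$$P_A(v)\ge S_A(u)\,\Pr[\|g\|\le u\sqrt d/v],\tag{11}$$

$$P_A(v)\le\tfrac43\,S_A\big(v(M(v)-2)_+/\sqrt d\big)\,\Pr[\|g\|\le M(v)+2].\tag{12}$$

**PROOF.** Monotonicity of $S_A$ gives (11). By the Brascamp–Lieb inequality [4], a $1$-Lipschitz function has variance at most $1$ under any log-concave reweighting of the standard Gaussian. So the event $|\|g\|-M(v)|\le2$ carries at least $3/4$ of the expectation defining $P_A(v)$, which gives (12). □

We next choose parameters for the construction. For $\lambda\ge2$, let $\mathcal S(\lambda)$ be the set of minimizers of $\ell(s)/\ell(\lambda s)$. A minimizer satisfies $\eta(\lambda s)=\eta(s)/\rho(\lambda)$ and $p(\lambda s)=p(s)^{1/\rho(\lambda)}$. Lemma 3 with $f=\tilde f=1$ therefore shows that

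$$1/(3\lambda)<s\le5/12\qquad\text{for }s\in\mathcal S(\lambda).\tag{13}$$

For $0\le y\le x\le1/2$, put $\lambda=ce^{x-y}$ and

$$\delta(x,y,s)=\big(r+I(x)\big)\frac{\eta(s)}{\ell(\lambda s)}-I'(y).$$

Call $(x,y)$ *balanced* if there are $s_-,s_+\in\mathcal S(\lambda)$, possibly equal, with $\delta(x,y,s_-)\le0\le\delta(x,y,s_+)$.

**LEMMA 8.** *Some balanced pair has $\Gamma(x,y)\le J$.*

**PROOF.** Let $x_0$ attain the minimum defining $J$, and fix $s_0\in\mathcal S(c)$.

Suppose that $\delta(x_0,x_0,s_0)\le0$. Consider the set of $y\in[0,x_0]$ for which some minimizer $s$ has $\delta(x_0,y,s)\le0$, and the corresponding set for $\delta\ge0$. Both sets are closed, by (13) and continuity, and together they cover the interval. The first contains $x_0$. The second contains $0$, because $I'(0)=0$. So they meet at some $y$, and $(x_0,y)$ is the required pair.

Suppose instead that $\delta(x_0,x_0,s_0)>0$. By (3) and (2), we have $\eta(s_0)\le2\ell(s_0)\le\ell(cs_0)$. Also $r+I(1/2)<0.26<I'(1/2)$. Thus $\delta(1/2,1/2,s_0)<0$, and $\delta(x,x,s_0)=0$ for some $x>x_0$. The pair $(x,x)$ is balanced, and

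$$\Gamma(x,x)=\rho(c)r-(1-\rho(c))I(x)\le\Gamma(x_0,x_0)\le J.\qquad\square$$

**THEOREM 9.** *Fix $c\ge2$ and $0<r\le1/15$, and let $d\to\infty$.*

1. *Every scheme with $p_2\le e^{-rd}$ has $p_1\le e^{-Jd+O(\sqrt d)}$.*
2. *Some rotation-invariant scheme with orthogonal rows has $p_2\le e^{-rd+O(\sqrt d)}$ and $p_1\ge e^{-Jd-O(\sqrt d)}$.*
3. *We have $(1-4r)\rho(c)\le J/r<\rho(c)$.*

**PROOF.** *Part 1.* Fix $A$ and put $W=\max(1,e^{rd}S_A(c))$. Since $E_AW\le2$, it suffices to prove $S_A(1)\le We^{-Jd+O(\sqrt d)}$ uniformly in $A$.

Suppose that $M(ce^x)=e^{-x}\sqrt d+2$ for some $x\in[0,1/2]$. Then (12) and (10) give

$$P_A(ce^x)\le We^{-d(r+I(x))+O(\sqrt d)}.$$

For each $y\in[0,x]$, inequality (11) and Theorem 4 give

$$S_A(1)\le P_A(e^y)\,e^{dI(y)+O(\sqrt d)}\le P_A(ce^x)^{\rho(ce^{x-y})}e^{dI(y)+O(\sqrt d)}\le We^{-d\,\Gamma(x,y)+O(\sqrt d)}.$$

Choose $y$ to maximize $\Gamma(x,y)$.

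If there is no such $x$, then $M(c)\le\sqrt d$ and continuity imply $M(c\sqrt e)<\sqrt{d/e}+2$. Since $I(1/2)=1/(2e)$, inequality (12) gives $P_A(c\sqrt e)\le e^{-d/(2e)+O(\sqrt d)}$. By Theorem 4 and (3),

$$S_A(1)\le P_A(1)\le e^{-d\rho(c)/(2e^2)+O(\sqrt d)}.$$

This suffices, because $2e^2<15$ and $J\le\Gamma(0,0)=\rho(c)r$.

*Part 2.* Take $(x,y)$ and $s_\pm$ from Lemma 8, with $\lambda=ce^{x-y}$. Choose weights $w_\pm\ge0$ of sum $1$ with $\sum_\pm w_\pm\delta(x,y,s_\pm)=0$. Let $A$ have

$$k_\pm=\big\lceil w_\pm d\,(r+I(x))/\ell(\lambda s_\pm)\big\rceil$$

rows of length $e^{-y}s_\pm\sqrt d$, whose directions together form a uniformly random orthonormal frame. By (13), we have $\ell(\lambda s_\pm)>\ell(1/3)>0.3$, while $r+I(x)<0.26$. So $k_-+k_+\le d$ for large $d$, and the frame exists.

For every realization of $A$, the coordinates of $Ag$ are independent. Hence

$$P_A(ce^x)=e^{-d(r+I(x))+O(1)},\qquad P_A(e^y)=e^{-d\rho(\lambda)(r+I(x))+O(1)}.$$

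By (5) and the choice of weights, the second moment of $\|g\|$ under $\nu_{e^y}$ is

$$d-\sum_\pm k_\pm\eta(s_\pm)=d-dI'(y)+O(1)=de^{-2y}+O(1).$$

The variance is at most $1$, so $M(e^y)=e^{-y}\sqrt d+o(1)$. Put $\tau=1-5/\sqrt d$. Using (10), inequality (12) with $v=e^y$ and inequality (11) with $v=ce^x$ give

$$S_A(\tau)\ge e^{-d\,\Gamma(x,y)-O(\sqrt d)},\qquad S_A(\tau c)\le e^{-rd+O(\sqrt d)}.$$

The matrix $\tau A$ defines the required scheme.

*Part 3.* On $(0,1/2]$, the function $e^{-2x}I(x)/x^2$ is decreasing and exceeds $1/4$. By (3),

$$\Gamma(x,0)\ge\rho(c)e^{-2x}(r+I(x))\ge\rho(c)(r-2xr+x^2/4)\ge\rho(c)(r-4r^2).$$

For the strict upper bound, fix $s_0\in\mathcal S(c)$. Since $\ell'>0$, there is $\epsilon>0$ such that $\rho(ce^z)\le\ell(s_0)/\ell(ce^zs_0)\le\rho(c)-\epsilon z$ on $[0,1/2]$. Choose $x\in(0,1/2]$ with $I'(x)\le\epsilon r$. For $0\le z\le x$, convexity of $I$ gives

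$$\Gamma(x,x-z)\le\rho(c)r-(1-\rho(c))I(x)+z\,(I'(x)-\epsilon r)<\rho(c)r.\qquad\square$$

## 6. EXTENSIONS TO SMALLER APPROXIMATION FACTORS

Lemma 3 needs $c\ge2$. For smaller $c$ we replace $\phi$ by a nearby mixture of Gaussian functions, at a small cost in the exponent. Define

$$\psi(t)=\frac8{\pi^2}\sum_{n=1,3,5,\dots}\frac{e^{-\pi^3n^2t^2/16}}{n^2},\qquad q(s)=E\psi(sZ),\qquad \tilde\rho(c)=\inf_{s>0}\frac{\ln q(s)}{\ln p(cs)}.$$

**LEMMA 10.** *We have $\psi\ge\phi$, and $\phi(ct)/\psi(t)$ is non-increasing in $|t|$ for $c\ge1$.*

**PROOF.** We have $\psi(0)=1$. For $t>0$, Poisson summation gives

$$0<-\psi'(t)=\pi t\sum_{n=1,3,\dots}e^{-\pi^3n^2t^2/16}=\sum_{n\in\mathbb Z}(-1)^ne^{-4n^2/(\pi t^2)}\le1.$$

Thus $\psi\ge\phi$. On $(0,1/c)$ we get $-\psi'/\psi\le1/(1-t)\le c/(1-ct)$. □

In particular $\tilde\rho(c)\le\rho(c)\le1$. We use three classical inequalities. Let $C$ be an intersection of finitely many origin-symmetric slabs.

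- Under any centered Gaussian, $C$ is positively correlated with each origin-symmetric slab [19].
- The centered Gaussian measure of $C$ does not decrease when the covariance decreases in the semidefinite order [1].
- Under a log-supermodular distribution on a product of finite chains, non-decreasing functions are positively correlated [11]. For bounded functions this extends to countable chains by truncation.

**THEOREM 11.** *For every $c>1$, Theorem 4 and Corollaries 5 and 6 hold with $\tilde\rho(c)$ in place of $\rho(c)$.*

**PROOF.** Write $Y_i=A_ig$ and $\kappa=1/\tilde\rho(c)$. Fix an index $l$, and let $\nu$ be the law of $g$ reweighted by $\prod_{i<l}\psi(Y_i)$. Expanding the product shows that $\nu$ is a mixture of centered Gaussians, indexed by tuples $\mathbf n$ of odd positive integers. Their covariances are

$$\Sigma_{\mathbf n}=\Big(\mathrm{Id}+\sum_{i<l}t_iA_i^{\mathsf T}A_i\Big)^{-1},\qquad t_i=\pi^3n_i^2/8,$$

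and their weights are proportional to $(\det\Sigma_{\mathbf n})^{1/2}\prod_in_i^{-2}$. These weights are log-supermodular, because

$$\partial_{t_i}\partial_{t_{i'}}\ln\det\Sigma=(A_i\Sigma A_{i'}^{\mathsf T})^2\ge0.$$

Let $X=\prod_{i<l}\phi(cY_i)/\psi(Y_i)$. By Lemma 10, $X$ is a mixture of indicators of intersections of symmetric slabs. Given $\mathbf n$, the variables $X$ and $\phi(cY_l)$ are therefore positively correlated, and both conditional means are non-decreasing in $\mathbf n$. Hence they are positively correlated under $\nu$.

Put $s_{\mathbf n}^2=A_l\Sigma_{\mathbf n}A_l^{\mathsf T}$. The definition of $\kappa$ and Jensen's inequality give

$$\frac{E\prod_{i\le l}\phi(cY_i)}{E\prod_{i<l}\phi(cY_i)}=\frac{E_\nu[X\phi(cY_l)]}{E_\nu X}\ge E_{\mathbf n}\,p(cs_{\mathbf n})\ge\big(E_{\mathbf n}\,q(s_{\mathbf n})\big)^\kappa=\Big(\frac{E\prod_{i\le l}\psi(Y_i)}{E\prod_{i<l}\psi(Y_i)}\Big)^\kappa.$$

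Multiply over $l$ and use $\psi\ge\phi$. The corollaries follow as before, since (3) also gives $\tilde\rho(\lambda c)\ge\tilde\rho(c)/\lambda^2$. □

## 7. NUMERICAL VALUES

The table compares the bounds in high dimension. Its entries are rounded numerical evaluations of the formulas above and are not used in the proofs.

| $c$ | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|
| General lower bound $1/c^2$ [16] | .444 | .250 | .111 | .063 |
| Our lower bound for project-and-round | .618 | .449 | .286 | .210 |
| Naive LSH with the best width [9] | .624 | .449 | .286 | .210 |

For $c=2$, the bucket width $4$ used in [8] gives the exponent $0.4494$, against an optimum over all matrices of about $0.4491$.

## 8. CONCLUSIONS

For $c\ge2$ and high dimension, the linear stage of Euclidean LSH can be made faster, as in [8], but it cannot be given a better exponent. A better exponent requires changing something else, such as the rounding rule. When $\ln(1/p_2)=rd$ with $r\le1/15$, a better matrix saves a fraction of at most $4r$ of the exponent, and orthogonal rows achieve the whole saving.

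We leave open whether Theorem 4 holds for $1<c<2$, and what the exact exponent is when the offsets may be dependent.
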